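\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\NP{\ensuremath{\mathcal{NP}}}
\newcommand\APR{\texttt{APR}}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\floor[1]{\left\lfloor#1\right\rfloor}
\newcommand\ceil[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator\rank{rank}
\DeclareMathOperator\prank{prank}
\DeclareMathOperator\sign{sign}
\DeclareMathOperator\opt{opt}
\DeclareMathOperator\poly{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]
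\newtheorem*{problem}{Problem}
\newenvironment{sketch}[1]
  {\begin{proof}[Proof sketch (#1)]\renewcommand\qedsymbol{$\lozenge$}}
  {\end{proof}}

\title{Tight Approximation Thresholds for Proximate Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximate rank of a single-hidden-layer hyperbolic tangent network is the
fewest hidden units to which it can be losslessly compressed after each weight
is moved by at most a given radius. Farrugia-Roberts proved that bounding it
exactly is \NP-complete. We determine how well it can be approximated. Let an
algorithm for networks of width $h$ enlarge the radius by a factor $K$ and
exceed the optimal rank by less than $E$. For networks with one input, we prove
that the problem stays \NP-hard whenever $KE\le h^{1-\delta}$, even if one only
has to recognise proximate rank zero. We give a polynomial-time algorithm
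whenever $KE=\Omega(h/\log h)$, and show that this order is optimal unless
subset sum has subexponential algorithms. For a fixed number $n$ of inputs we
reach $h/(\log h)^{1/n}$, and the exponent is optimal under the Satisfiability
Hypothesis. For unrestricted $n$ and $K\le h^{1-\delta}$, the problem passes
from \NP-hard to polynomial time at $KE=\Theta(h)$.
\end{abstract}

\section{Introduction}

A network that cannot be compressed exactly may lie close to one that can.
\citet{FR23} measures this by the \emph{proximate rank}: the least number of
hidden units needed to implement any function whose parameter is within uniform
distance $\eps$ of the given one. The main theorem of that paper (its
Theorem~6.2) states that comparing the proximate rank with a given integer is
\NP-complete. The paper also gives a greedy upper bound, with no guarantee of
quality, and leaves better approximations to future work.

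There are two natural ways to relax the problem. We may move the weights $K$
times further than the optimum does, and we may keep fewer than $E$ additional
units. Exact computation is the case $K=E=1$. In this paper we show that the
complexity of the relaxed problem is governed by the product $KE$, and we locate
the threshold in terms of the width $h$. Our contributions are as follows.
\begin{enumerate}
\item In Section~\ref{sec:clusters}, we express the proximate rank as the
optimum of a clustering problem in which some clusters are free of charge.
\item In Section~\ref{sec:algorithms}, we give two deterministic approximation
algorithms. The first has additive error below $4h/K$ for any number of inputs.
The second, for a fixed number $n$ of inputs and any $k\ge1$, has additive
error $O(h/(Kk))$ and takes time $2^{O(k^n)}$ times a polynomial.
\item In Section~\ref{sec:complexity}, we prove matching lower bounds
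(Theorem~\ref{thm:main}, summarised in Table~\ref{tab:main}). We also show that
it is \NP-hard to distinguish proximate rank zero at radius $\eps$ from
proximate rank at least $E$ at radius $K\eps$, whenever $KE\le h^{1-\delta}$
(Corollary~\ref{cor:zero}).
\end{enumerate}

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Inputs & Polynomial time if & Not polynomial time if & Assumption\\
\midrule
$n=1$ & $KE=\Omega(h/\log h)$ & $KE\le h^{1-\delta}$ & $\mathcal P\ne\NP$\\
 & & $KE=o(h/\log h)$ & subset sum is not subexponential\\
fixed $n\ge2$ & $KE=\Omega(h/(\log h)^{1/n})$ & $KE\le h/(\log h)^{1/n+\delta}$
 & Satisfiability Hypothesis\\
unrestricted & $KE\ge4h$ & $KE\le\gamma h$ & $\mathcal P\ne\NP$\\
\bottomrule
\end{tabular}
\caption{\label{tab:main}Approximation thresholds. Here $\delta>0$ is any
constant and $\gamma>0$ is an absolute constant. The last two lower bounds
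assume $K\le h/(\log h)^2$ and $K\le h^{1-\delta}$, respectively.}
\end{table}

\section{Related work}

We know of no earlier approximation guarantee for proximate rank. We review the
closest results and the sources of our techniques.

\paragraph{Proximate rank.}
\citet{FR23} introduced proximate rank, building on the description of minimal
networks by \citet{Sussmann92}, and gave two hardness proofs. One reduces from
covering points in the plane by squares. The other (Appendix~G of that paper)
encodes subset sum in the cancellation of outgoing weights, and separates two
consecutive values of the rank. We take from these proofs the use of
cancellation, the translation of incoming weights away from zero, and the method
of turning groups of units into a nearby parameter.

\paragraph{Geometric clustering.}
Covering by squares is \NP-hard \citep{MS84}, even if the radius may grow by a
constant factor below two \citep{FG88}. Disjoint copies of these instances
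already give additive hardness for proximate rank when $K=1$. They cannot give
hardness for $K\ge2$, where covering is easy \citep{Gonzalez85}, nor a constant
multiplicative gap, since covering has an approximation scheme \citep{HM85}.
One of our reductions follows \citet{FG88} in replacing the edges of a vertex
cover instance by long paths of points. Our paths cancel, which makes their
cost independent of the radius.

\paragraph{Shifting and layering.}
Our second algorithm uses the grid shifting of \citet{HM85} and the layering of
\citet{Baker94}, as presented by \citet{Eppstein99}. We layer by vertex-weighted
distance because many units may share a small region; see \citet{KT11} for
other work on weighted tree decompositions of planar graphs.

\paragraph{Lower bounds for approximation schemes.}
\citet{deBerg20} proved the cube wiring theorem, which gives short drawings of
sparse graphs in grids. \citet{CKO26} combine it with gap problems to obtain
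lower bounds for shifting algorithms, and our argument for fixed $n\ge2$ uses
the same combination. Reductions of subexponential size were used to obtain
logarithmic approximation barriers by \citet{BHK04}. The Exponential Time
Hypothesis has recently been reported false \citep[see][]{MIT26}, and none of
our results assumes it.

\section{Preliminaries}

\paragraph{Architecture.}
A parameter $w$ with $n$ inputs and width $h\ge1$ consists of an output bias
$d\in\R$ and, for each unit $i=1,\ldots,h$, an outgoing weight $a_i\in\R$, an
incoming weight $b_i\in\R^n$, and a bias $c_i\in\R$. It implements
\[
f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_i\cdot x+c_i).
\]
We call $p_i=(b_i,c_i)\in\R^{n+1}$ the \emph{position} of unit $i$. All norms,
distances between points, and diameters are uniform ($L^\infty$). Logarithms
have base two.

\paragraph{Rank and proximate rank.}
Following \citet{FR23}, $\rank(w)$ is the least width of a parameter
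implementing $f_w$ (zero if $f_w$ is constant), and
\[
\prank_\eps(w)=\min\{\rank(u):\norm{u-w}\le\eps\}.
\]
This is non-increasing in $\eps$. We use the following formula for the rank.

\begin{fact}[{\citealp{Sussmann92}; \citealp[Theorem~4.2 and Appendix~H]{FR23}}]
\label{fact:rank}
Divide the units with $b_i\ne0$ into classes by the relation $p_i=\pm p_j$.
Choose signs $\sigma_i$ so that $\sigma_ip_i$ is constant on each class. Then
$\rank(w)$ is the number of classes $S$ with $\sum_{i\in S}\sigma_ia_i\ne0$.
\end{fact}

\paragraph{Computational complexity theory.}
Instances have rational entries written in binary, $\ell$ denotes the length of
an instance, and algorithms are deterministic. An instance of \emph{subset sum}
consists of positive integers $x_1,\ldots,x_N$ and an integer target
$0<T<\sum_ix_i$. It is affirmative if some subset sums to $T$. The problem is
\NP-complete \citep{Karp72}. We say that it is \emph{subexponential} if, for
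every $\theta>0$, it can be solved in time $2^{\theta N}\poly(\ell)$. The
fastest algorithm we know of is randomised and has exponent $0.49N$
\citep{OpenAI26}.

The \emph{Satisfiability Hypothesis} of \citet{SH90} asserts that, for every
$\theta<1$, no algorithm decides 3-SAT in time $2^{O(s^\theta)}$, where the
size $s$ counts variables and clauses \citep[see][Lemma~2.1]{MIT26}.

\section{Proximate rank and signed clusterings}
\label{sec:clusters}

An \emph{$\eps$-cluster} is a non-empty set $S$ of units, with signs
$\sigma_i\in\{-1,+1\}$, such that $\{\sigma_ip_i:i\in S\}$ has diameter at most
$2\eps$. It is \emph{free} at radius $\eps$ if
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $\norm{b_i}\le\eps$ for all $i\in S$, or
\item $\left|\sum_{i\in S}\sigma_ia_i\right|\le\eps|S|$.
\end{enumerate}
An \emph{$\eps$-clustering} is a partition of the units into $\eps$-clusters.
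Its \emph{cost} is the number of clusters that are not free at radius $\eps$.

\begin{lemma}\label{lem:clusters}
The least cost of an $\eps$-clustering is $\prank_\eps(w)$. From an
$\eps$-clustering of cost $r$, one can compute in polynomial time a parameter
$u$ with $\norm{u-w}\le\eps$ and $\rank(u)\le r$.
\end{lemma}

\begin{proof}
Given a clustering, set the incoming weights to zero in each cluster satisfying
(F1). For each other cluster $S$, let $v$ be the centre of the bounding box of
its signed positions, and move each $p_i$ to $\sigma_iv$. Since $\tanh$ is odd,
$S$ now acts as one unit with outgoing weight
$\alpha=\sum_{i\in S}\sigma_ia_i$. If (F2) holds, also subtract
$\sigma_i\alpha/|S|$ from each $a_i$, making this weight zero. No entry moves by
more than $\eps$, and every free cluster contributes a constant.

Conversely, let $\norm{u-w}\le\eps$. The units whose incoming weight is zero in
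$u$ form singleton clusters of $w$ satisfying (F1). The classes of $u$ in
Fact~\ref{fact:rank} are $\eps$-clusters of $w$, and those with signed sum zero
in $u$ satisfy (F2) in $w$. This clustering costs at most $\rank(u)$.
\end{proof}

\begin{remark}
A clustering is therefore an \NP{} certificate for $\prank_\eps(w)\le r$. This
repairs a small gap in the membership proof of \citet{FR23}, whose certificate
omits the units with $\norm{b_i}\le\eps$. Such units can help others cancel:
the two units $(a,b,c)=(2\eps,2\eps,0)$ and $(0,0,0)$ form a free cluster,
while the first alone does not.
\end{remark}

To \emph{negate} a unit is to replace $(a_i,p_i)$ by $(-a_i,-p_i)$. Clusterings
before and after a negation correspond by reversing $\sigma_i$, so an algorithm
may negate units at will. Both of our algorithms rely on the fact that merging
nearby clusters does not increase the cost.

\begin{lemma}[Merging]\label{lem:merge}
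Let $U$ be a set of units with signs $\sigma_i$, whose signed positions have
diameter at most $D$. Suppose that $U$ can be partitioned into $\eps$-clusters
that are free at radius $\eps$, possibly using other signs. Then $(U,\sigma)$
is a free cluster at every radius $\eta\ge D+\eps$.
\end{lemma}

\begin{proof}
If some part satisfies (F1), then $\norm{b_l}\le D+\eps$ for all $l\in U$, so
$U$ satisfies (F1). Suppose next that the signs of some part agree with neither
$\sigma$ nor $-\sigma$. That part contains $i,j$ with
$\norm{\sigma_ip_i+\sigma_jp_j}\le2\eps$. For every $l\in U$,
\[
2\norm{p_l}\le\norm{\sigma_lp_l-\sigma_ip_i}+\norm{\sigma_lp_l-\sigma_jp_j}
+\norm{\sigma_ip_i+\sigma_jp_j}\le2D+2\eps,
\]
and again (F1) holds. Otherwise every part satisfies (F2) with the signs
$\sigma$. Adding these inequalities gives (F2) for $U$.
\end{proof}

\section{Approximation algorithms for proximate rank}
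\label{sec:algorithms}

Throughout this section, $K\in\{1,\ldots,h\}$ and $\eta=K\eps$. Our algorithms
return $\eta$-clusterings, which Lemma~\ref{lem:clusters} converts into
parameters. The first works for any number of inputs.

\begin{algorithm}[Clustering along spanning trees]\label{alg:tour}
Input: $w$, $\eps$, $K$.
\begin{enumerate}[label=\emph{Stage \arabic*.},leftmargin=5em]
\item Join units $i,j$ if $\min(\norm{p_i-p_j},\norm{p_i+p_j})\le2\eps$. Choose
a spanning tree of each component, and signs with
$\norm{\sigma_ip_i-\sigma_jp_j}\le2\eps$ on every tree edge.
\item For each component $C$, list the $2|C|-1$ entries of a walk around its
tree. Cut the list into as few runs of at most $K+1$ consecutive entries as
possible.
\item Assign each unit to the first run containing it. Return the non-empty
groups, with the signs $\sigma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg:tour} correctness]\label{thm:tour}
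In polynomial time, Algorithm~\ref{alg:tour} returns an $\eta$-clustering of
cost less than $\prank_\eps(w)+4h/K$.
\end{theorem}

\begin{proof}
The signed positions in a run have diameter at most $2K\eps$, so the groups are
$\eta$-clusters. Fix an optimal $\eps$-clustering. Each of its clusters lies in
one component. A component with $|C|\le K/2$ forms a single group, of signed
diameter at most $2\eps(|C|-1)\le\eta-\eps$. By Lemma~\ref{lem:merge}, this
group costs no more than the optimal clusters within it. A component with
$|C|>K/2$ gives fewer than $2|C|/K+1<4|C|/K$ groups. Sum over the components.
\end{proof}

For fixed $n$ we can do better, by spending the two allowances in turn. The
larger radius lets us replace the $h$ units by $O(h/K)$ objects without
increasing the optimum. The additive error then lets us cut those objects into
pieces that dynamic programming can handle.

\begin{lemma}[Bundling]\label{lem:bundle}
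In polynomial time, one can negate some units and partition the units into
\emph{bundles}, each marked \emph{settled} or \emph{open}, so that:
\begin{enumerate}[label=(\roman*)]
\item the positions in each bundle have diameter at most $\eta/2$;
\item at most $64(n+1)h/K$ bundles are open; and
\item there is an $\eta$-clustering of cost at most $\prank_\eps(w)$ in which
each settled bundle is a cluster, every other cluster is a union of open
bundles, and the signs are constant on each bundle.
\end{enumerate}
\end{lemma}

\begin{proof}
If $K<8$, make every unit an open bundle. Otherwise let
$L=\floor{K/8}\ge K/16$.

(Construction): For $x\in\R$ and a shift $s\in\{0,\ldots,L-1\}$, put
\[
z(x)=\floor{\frac{|x|}{2\eps}},\qquad
\phi(x)=\sign(x)\floor{\frac{z(x)+s}{L}}.
\]
Call $i$ a \emph{boundary unit} if some coordinate $x$ of $p_i$ has
$z(x)+s\equiv0$ or $-1\pmod L$. By averaging, we can choose $s$ so that there
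are at most $2(n+1)h/L$ boundary units.

Apply $\phi$ to vectors coordinatewise. Since $\phi$ is odd, we can negate units
so that the first non-zero entry of each $\phi(p_i)$, if there is one, is
positive. This does not change the set of boundary units. A \emph{block} is a
class of units with equal $\phi(p_i)$, and its \emph{core} is the set of its
non-boundary units. The bundles are the non-empty cores and the individual
boundary units. A core that equals its block is settled, and all other bundles
are open.

(i): The level sets of $\phi$ in $\R$ are intervals of length at most
$4\eps L\le\eta/2$. Hence even the blocks have diameter at most $\eta/2$.

(ii): Every open core shares its block with a boundary unit. So at most
$4(n+1)h/L\le64(n+1)h/K$ bundles are open.

(iii): Let $x$ be a coordinate of the position of a non-boundary unit, and let
$|y-x|\le2\eps$. Then $|z(y)-z(x)|\le1$, so $|\phi(y)|=|\phi(x)|$. If this value
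is non-zero, then $|x|,|y|\ge2\eps$, so $x$ and $y$ have the same sign. In
either case $\phi(y)=\phi(x)$.

Now let an $\eps$-cluster contain a non-boundary unit $i$ and another unit $j$.
The preceding paragraph gives $\sigma_i\sigma_j\phi(p_j)=\phi(p_i)$. Our choice
of negations then forces $\phi(p_j)=\phi(p_i)$. Thus every $\eps$-cluster that
meets a core lies within that core's block.

Start from an optimal $\eps$-clustering. For each non-empty core, merge all
clusters that meet it, and give the union positive signs. The union lies in one
block, so Lemma~\ref{lem:merge} applies with $D=\eta/2$: the union is free if
all of its parts were. Hence the cost does not increase. The remaining clusters
consist of boundary units, so the new clustering has the required form.
\end{proof}

For the second step, consider a finite set $V$ of items with rational locations
in the plane, and a cost $\kappa(S)\in\{0,1,\infty\}$ for each non-empty
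$S\subseteq V$. Call $\kappa$ \emph{local} if singletons have finite cost, the
locations in every set of finite cost have diameter at most $1$, and $\kappa(S)$
is computable in time $2^{O(|S|)}\poly(\ell)$. For $U\subseteq V$, let $\opt(U)$
be the least total cost of a partition of $U$. A \emph{cell} is a square
$[x,x+1)\times[y,y+1)$ with $x,y\in\Z$.

\begin{lemma}[Planar partitioning]\label{lem:planar}
Given a local cost and an integer $t\ge1$, one can find in time
$2^{O(t)}\poly(\ell)$ disjoint subsets of $V$, each of size less than $t$, whose
total cost is at most $\opt(V)$ and which cover all items outside some
collection of at most $45|V|/t$ cells.
\end{lemma}

\begin{sketch}{full proof in Appendix~\ref{apx:planar}}
Each set of finite cost lies in the four cells around a lattice point. Form the
planar incidence graph of occupied cells and their corners, weighting each
vertex by the number of nearby items. Cutting at every $t$-th level of weighted
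distance deletes $O(|V|/t)$ vertices. The rest has a tree decomposition with
$O(t)$ items per bag, on which we optimise exactly.
\end{sketch}

We apply this to the set $V$ of open bundles. Choose a representative unit $i$
in each bundle, and give the bundle the \emph{location}
$q=|p_i|/(2\eta)\in\R^{n+1}$, taking absolute values coordinatewise. For
$S\subseteq V$, consider the choices of signs that are constant on each bundle
of $S$. Put $\kappa(S)=0$ if some choice makes the union of $S$ a free
$\eta$-cluster. Otherwise put $\kappa(S)=1$ if some choice makes it an
$\eta$-cluster, and $\kappa(S)=\infty$ if none does. The locations in a set of
finite cost have diameter at most $1$, and its non-empty subsets have finite
cost. In particular, $\kappa$ is local with respect to the first two
coordinates of the locations.

\begin{algorithm}[Clustering in fixed dimension]\label{alg:main}
Input: $w$, $\eps$, $K$, and an integer $k\ge1$.
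\begin{enumerate}[label=\emph{Stage \arabic*.},leftmargin=5em]
\item Apply Lemma~\ref{lem:bundle}. Output each settled bundle with positive
signs.
\item For $j=3,\ldots,n+1$, choose $s_j$ so that at most $|V|/k$ open bundles
have $\floor{q_j}\equiv s_j\pmod k$. Divide $V$ into \emph{columns} by the tuple
$(\floor{(q_j-s_j)/k})_{j\ge3}$. If $n=1$, there is a single column.
\item Apply Lemma~\ref{lem:planar} to each column, with $t=k^n$. Output the
union of each returned set, with signs attaining its cost.
\item Group the uncovered bundles by $\floor{2q}\in\Z^{n+1}$ and by which
coordinates of their representative's position are negative. Output the union
of each group with positive signs.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg:main} correctness]\label{thm:fixed}
For each fixed $n$ there is a constant $C_n$ such that, in time
$2^{O(k^n)}\poly(\ell)$, Algorithm~\ref{alg:main} returns an $\eta$-clustering
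of cost at most
\[
\prank_\eps(w)+\frac{C_nh}{Kk}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bundle}(iii), the cost of Stage~1 plus $\opt(V)$ is at most
$\prank_\eps(w)$.

Take an optimal partition of $V$. A part meets at most $2^{n-1}$ columns. If it
meets more than one, it contains a bundle with $\floor{q_j}\equiv s_j\pmod k$
for some $j\ge3$. So at most $(n-1)|V|/k$ parts meet more than one column.
Splitting these parts shows that the optima of the columns sum to at most
$\opt(V)+(n-1)2^{n-1}|V|/k$. This bounds the cost of Stage~3.

Within a column, the locations above one cell occupy at most $k^{n-1}$ unit
cubes. The uncovered bundles therefore occupy at most
$k^{n-1}\cdot45|V|/k^n=45|V|/k$ unit cubes in total. Stage~4 forms at most
$4^{n+1}$ groups per cube. The representatives in a group are within $\eta$ of
each other, and every unit is within $\eta/2$ of its representative. Each group
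thus gives an $\eta$-cluster.

The total cost is at most $\prank_\eps(w)+46\cdot4^{n+1}|V|/k$. Now use
Lemma~\ref{lem:bundle}(ii). The running time is dominated by Stage~3.
\end{proof}

\begin{remark}\label{rem:exact}
After Stage~1, we could instead compute an optimal partition of $V$ by recursion
over subsets, in time $2^{O(|V|)}\poly(\ell)$. For every fixed $n$, this gives
cost at most $\prank_\eps(w)$ in polynomial time when $K=\Omega(h/\log h)$.
\end{remark}

\section{Computational complexity of approximating proximate rank}
\label{sec:complexity}

We now show that these algorithms are essentially the best possible. A
\emph{budget} is a function that maps each width $h$ to an integer in
$\{1,\ldots,h\}$ and is computable in time polynomial in $h$. We write $K,E$ for
$K(h),E(h)$. Inequalities imposed on budgets need only hold for large $h$.

\begin{problem}[$\APR(K,E)$]
\emph{Approximate proximate rank} with budgets $K,E$ is the following task.
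Given a parameter $w$ of width $h$ and a radius $\eps>0$, return an integer $r$
with
\[
\prank_{K\eps}(w)\le r<\prank_\eps(w)+E.
\]
\end{problem}

The hardness theorem of \citet{FR23} is the case $K=E=1$. Our main result is the
following.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that the following statements
about $\APR(K,E)$ hold for all budgets $K,E$ and every constant $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item With one input, the problem is solvable in polynomial time if
$KE=\Omega(h/\log h)$, and is \NP-hard if $KE\le h^{1-\delta}$. If
$KE=o(h/\log h)$ and the problem is solvable in polynomial time, then subset sum
is subexponential.
\item With any fixed number $n$ of inputs, the problem is solvable in polynomial
time if $KE=\Omega(h/(\log h)^{1/n})$. Under the Satisfiability Hypothesis it is
not if $KE\le h/(\log h)^{1/n+\delta}$, provided that $n=1$ or
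$K\le h/(\log h)^2$.
\item With $n$ part of the instance, the problem is solvable in polynomial time
if $KE\ge4h$. It is \NP-hard if $KE\le\gamma h$ and $K\le h^{1-\delta}$, even
for $n\le\log h$.
\end{enumerate}
The algorithms also construct a parameter of rank at most $r$ within $K\eps$ of
$w$. Both \NP-hardness claims hold for $\eps=1$ and integer parameters with
$\norm{w}\le h^6$.
\end{theorem}

Some restriction on $K$ is necessary in (ii) when $n\ge2$, by
Remark~\ref{rem:exact}.

\begin{sketch}{full proof below}
We need obstacles to compression that survive a large increase in radius. Our
first construction links many copies of a subset sum instance into a chain. An
affirmative instance lets the chain break into short pieces that cancel. For a
negative instance, a set that cancels contains every link or none. Our second
construction replaces each edge of a graph by a long wire of alternating
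outgoing weights. A wire cancels apart from one unit, and the cheapest way to
collect these leftover units is a minimum vertex cover.
\end{sketch}

Both constructions use two elementary observations.
\begin{enumerate}[label=(O\arabic*),leftmargin=3em]
\item Suppose that every $b_i$ has first coordinate at least $h$, every $a_i$ is
an integer multiple of $h^2$, and $K<h$. Then all signs in a $K$-cluster agree,
and (F1) fails. Since $K|S|<h^2$, the cluster is free exactly when
$\sum_{i\in S}a_i=0$.
\item Suppose that $\sum_jd_jM^j=0$, where $M\ge2$ and the $d_j$ are integers
with $|d_j|<M$. Then all $d_j$ vanish, as the first non-zero one would be
divisible by $M$.
\end{enumerate}

\begin{theorem}[Chains]\label{thm:chain}
Given a subset sum instance with $N$ integers, and a width $h\ge N+2$, one can
construct in time $\poly(h,\ell)$ an integer parameter $w$ of width $h$, with
one input and all biases zero, such that:
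\begin{enumerate}[label=(\roman*)]
\item if the instance is affirmative, then $\prank_1(w)=0$;
\item otherwise, $\prank_K(w)\ge\floor{\dfrac{h}{3(N+1)K}}$ for every integer
$K\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Construction): Let $X=\sum_ix_i$, $M=X+1$, and $L=\floor{(h-1)/(N+1)}$. Then
$1\le L<h$ and $L+1\ge h/(N+1)$. Put $e_j=h^2M^j$ for $1\le j\le L$, and
$e_0=e_{L+1}=0$. Create the following units.
\begin{enumerate}
\item For $1\le j\le L$ and $1\le i\le N$, \emph{item} $(j,i)$ has
$a=x_ie_j$ and $b=h+2j-1$.
\item For $0\le j\le L$, \emph{link} $j$ has $a=-(X-T)e_j-Te_{j+1}$ and
$b=h+2j$.
\item The remaining $h-L(N+1)-1$ units have $a=0$ and $b=h$.
\end{enumerate}

(i): Suppose $\sum_{i\in A}x_i=T$. Group link $j$ with the items $(j,i)$ for
$i\notin A$ and the items $(j+1,i)$ for $i\in A$, where these exist. Each group
has diameter at most $2$ and outgoing weights summing to zero. The remaining
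units are free singletons.

(ii): If $K\ge L$, then $h/(N+1)\le L+1\le2K$ and the claimed bound is zero. So
let $K<L$, and let $S$ be a free $K$-cluster. Put $A_j=\{i:(j,i)\in S\}$, and
let $y_j\in\{0,1\}$ indicate whether $S$ contains link $j$. By (O1),
\[
\sum_{j=1}^LM^j\Bigl(\sum_{i\in A_j}x_i-Ty_{j-1}-(X-T)y_j\Bigr)=0.
\]
Each bracket lies in $[-X,X]$, so by (O2) each is zero. If $y_{j-1}\ne y_j$,
then $A_j$ or its complement has sum $T$, which is impossible. Hence all the
$y_j$ are equal. Links $0$ and $L$ are at distance $2L>2K$, so all the $y_j$ are
zero.

Every link therefore lies in a cluster that is not free. A $K$-cluster contains
at most $K+1\le2K$ links, so every $K$-clustering costs at least
$(L+1)/(2K)\ge h/(2(N+1)K)$.
\end{proof}

\begin{corollary}\label{cor:zero}
For budgets with $KE\le h^{1-\delta}$, it is \NP-hard to distinguish
$\prank_1(w)=0$ from $\prank_K(w)\ge E$, even with one input and no biases.
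\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:chain} with $h$ polynomial in $N$ and
$h^\delta\ge3(N+1)$.
\end{proof}

In particular, proximate rank has no polynomial-time approximation within any
multiplicative factor unless $\mathcal P=\NP$. Taking $E=1$ shows that the
distance to the nearest parameter implementing a constant function is \NP-hard
to approximate within $h^{1-\delta}$, for every $\delta\in(0,1)$.

The second construction has small weights and can exploit additional inputs.
For the rest of this section, a \emph{graph} has maximum degree at most three
and no isolated vertices. We write $m$ for its number of vertices and $\tau(G)$
for the size of a minimum vertex cover.

\begin{fact}\label{fact:vc}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Computing $\tau(G)$ is \NP-hard for planar graphs $G$ \citep{GJ77}.
\item There are a constant $\gamma_0>0$ and a polynomial-time algorithm that
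maps a 3-SAT formula of size $s$ to a graph $G$ with $m\le s(\log s)^{O(1)}$ and
an integer $\tau_0$. If the formula is satisfiable then $\tau(G)\le\tau_0$, and
otherwise $\tau(G)\ge\tau_0+\gamma_0m$ \citep{Dinur07,PY91}.
\end{enumerate}
\end{fact}

Appendix~\ref{apx:graphs} recalls how (ii) follows from the cited results.

A \emph{drawing} of $G$ in $\R^{n+1}$ maps each vertex to a lattice point and
each edge to a polygonal curve between the points of its ends. A curve consists
of one or more segments, each joining two lattice points at distance $1$. We
require the following \emph{separation property}: the edges whose curves meet
any given set of diameter at most $1/4$ have a common end. The drawing has
\emph{size} $\lambda$ if it lies in $[0,\lambda]^{n+1}$ and has at most
$\lambda$ segments in total.

\begin{lemma}\label{lem:draw}
Drawings with the following dimensions and sizes can be computed in polynomial
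time:
\begin{enumerate}[label=(\roman*)]
\item $n=1$ and $\lambda=\poly(m)$, for planar graphs;
\item any fixed $n\ge2$ and $\lambda=O(m^{1+1/n})$, for all graphs;
\item $n=2\ceil{\log(2m)}$ and $\lambda=8m$, for all graphs.
\end{enumerate}
\end{lemma}

\begin{sketch}{full proof in Appendix~\ref{apx:graphs}}
The first two use disjoint paths in a grid. In the third, each curve writes the
binary name of its edge into a separate block of coordinates before moving
between its ends.
\end{sketch}

\begin{theorem}[Wires]\label{thm:wire}
Given a drawing of $G$ in $\R^{n+1}$ of integer size $\lambda$, and positive
integers $K,R,h$ with $9KR\lambda\le h$, one can construct in time $\poly(h,n)$
an integer parameter $w$ with $n$ inputs, width $h$, and $\norm{w}\le h^6$, such
that
\[
\prank_1(w)=\prank_K(w)=R\,\tau(G).
\]
\end{theorem}

\begin{proof}
(Construction): Let $G'$ consist of $R$ disjoint copies of $G$, so that
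$\tau(G')=R\tau(G)$. Draw $G'$ by translating the copies along the first axis by
successive multiples of $\lambda+1$. Scale this drawing by $8K$, and add $h$ to
the first coordinate. Each edge shares an end with at most four others, so we
can greedily choose colours $\chi(e)\in\{0,\ldots,4\}$ that differ on edges with
a common end.

If the curve of $e$ has $\lambda_e$ segments, divide it into $8K\lambda_e$ steps
of length $1$. Place a unit at each of the resulting lattice points, numbered
$j=0,\ldots,8K\lambda_e$, and give it outgoing weight $(-1)^jh^{2+\chi(e)}$.
These units form the \emph{wire} of $e$. The wires contain at most
$9KR\lambda\le h$ units. Reach width $h$ by adding units of outgoing weight zero
at an occupied position, and set $d=0$. All coordinates of positions lie in
$[0,3h]$, so $\norm{w}\le h^6$.

($\prank_1(w)\le\tau(G')$): Fix a minimum vertex cover. For each edge, choose an
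end in the cover, and assign the terminal unit of the wire at that end to that
vertex. The units assigned to one vertex share a position and form one cluster.
The rest of each wire divides into consecutive pairs, which are free
$1$-clusters. The added units are free singletons.

($\prank_K(w)\ge\tau(G')$): Take any $K$-clustering, and let $S$ be one of its
clusters. By (O1), the positions in $S$ have diameter at most $2K$, which
corresponds to $1/4$ before scaling. The edges whose wires meet $S$ therefore
have a common end $v(S)$, and so have distinct colours.

Let $d_e(S)$ be the sum of $(-1)^j$ over the units of the wire of $e$ that lie
in $S$. Then $|d_e(S)|<h$. If $S$ is free, (O1) gives
$\sum_ed_e(S)h^{\chi(e)}=0$, and (O2) gives $d_e(S)=0$ for every $e$. But
$\sum_Sd_e(S)=1$ for every $e$. Hence each wire meets a cluster that is not
free, and the vertices $v(S)$ of these clusters form a vertex cover of $G'$.

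Since $\prank_K(w)\le\prank_1(w)$, the two bounds give the result.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Instances of bounded width, and source instances with bounded $N$ or $m$, can be
solved by exhaustive search. We assume below that these quantities are large.

(Algorithms): For fixed $n$, run Algorithm~\ref{alg:main} with
$k=\floor{C_nh/(KE)}+1$, and return the cost $r$ of its clustering. By
Theorem~\ref{thm:fixed} and Lemma~\ref{lem:clusters}, this is a valid answer,
and we can construct the required parameter. If $KE=\Omega(h/(\log h)^{1/n})$,
then $k^n=O(\log h)$ and the running time is polynomial. For (iii), use
Theorem~\ref{thm:tour} in the same way.

(\NP-hardness with one input): Given a planar graph, take the drawing of
Lemma~\ref{lem:draw}(i). Choose $h$ polynomial in $m$ with
$h^\delta\ge9\lambda$. Then $9KE\lambda\le h$, so Theorem~\ref{thm:wire} applies
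with $R=E$. Any valid answer at $\eps=1$ satisfies
$E\tau(G)\le r<E\tau(G)+E$. It therefore reveals $\tau(G)=\floor{r/E}$, which is
\NP-hard to compute by Fact~\ref{fact:vc}(i).

(Finer bounds with one input): Whenever
\begin{equation}\label{eq:chain}
3(N+1)KE\le h,
\end{equation}
a valid answer $r$ for the parameter of Theorem~\ref{thm:chain} decides subset
sum, since $r<E$ exactly in the affirmative case. A polynomial-time solution of
$\APR(K,E)$ then decides subset sum in time $O((h\ell)^c)$, for some constant
$c$.

If $KE=o(h/\log h)$, then for every fixed rational $\theta>0$ the choice
$h=2^{\ceil{\theta N}}$ satisfies~\eqref{eq:chain} for large $N$. As $c$ does
not depend on $\theta$, subset sum is subexponential.

If $KE\le h/(\log h)^{1+\delta}$, choose a rational $\theta<1$ with
$\theta(1+\delta)>1$. Then $h=2^{\ceil{N^\theta}}$ satisfies~\eqref{eq:chain}
for large $N$. The standard reduction from 3-SAT to subset sum has $N=O(s)$
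\citep[\S34.5.5]{CLRS09}, so the Satisfiability Hypothesis fails.

(More inputs): Given a formula, take $G$ and $\tau_0$ from
Fact~\ref{fact:vc}(ii), and a drawing of $G$ of size $\lambda$. Suppose that $h$
satisfies
\begin{equation}\label{eq:wire}
9\lambda\le\frac hK
\qquad\text{and}\qquad
\frac{18\lambda}{\gamma_0m}\le\frac{h}{KE}.
\end{equation}
Apply Theorem~\ref{thm:wire} with $R=\floor{h/(9K\lambda)}$. The first
inequality gives $R\ge1$ and hence $R\ge h/(18K\lambda)$. The second then gives
$\gamma_0mR\ge E$. A valid answer has $r<R\tau_0+E$ if the formula is
satisfiable, and $r\ge R\tau_0+\gamma_0mR\ge R\tau_0+E$ otherwise. It remains to
choose the drawing and the width.

For (ii) with $n\ge2$, use Lemma~\ref{lem:draw}(ii). Choose a rational
$\theta\in(3/4,1)$ with $\theta(1/n+\delta)>1/n$, and put
$h=2^{\ceil{m^\theta}}$. Then $h/K\ge m^{2\theta}$ while $\lambda=O(m^{3/2})$,
and $h/(KE)\ge m^{\theta(1/n+\delta)}$ while $\lambda/m=O(m^{1/n})$. So
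\eqref{eq:wire} holds for large $m$. A polynomial-time solution would decide the
formula in time $2^{O(m^\theta)}+\poly(s)$, contradicting the Satisfiability
Hypothesis.

For (iii), use Lemma~\ref{lem:draw}(iii), so that $\lambda=8m$, and put
$\gamma=\gamma_0/144$. Choose $h$ polynomial in $m$ with $h^\delta\ge72m$ and
$\log h\ge2\ceil{\log(2m)}$. Then $n\le\log h$, \eqref{eq:wire} holds, and the
reduction takes polynomial time.
\end{proof}

\section{Discussion}

Proximate rank resembles geometric covering, but cancellation makes it far
harder to approximate. Doubling the radius makes covering easy. For proximate
rank with one input, increasing the radius by a factor $K$ only divides the
attainable error of order $h/\log h$ by $K$. Our results leave the following
questions open.

\paragraph{How much precision does the hardness require?}
The additive \NP-hardness in Theorem~\ref{thm:main} uses weights with
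$O(\log h)$ bits. Corollary~\ref{cor:zero} and the sharp bound at $h/\log h$ use
outgoing weights with polynomially many bits. We have not determined the best
approximation to the distance from rank zero when the weights are small
integers.

\paragraph{What happens for very large radii and several inputs?}
For $n\ge2$, Remark~\ref{rem:exact} shows that the product $KE$ stops being the
right measure when $K$ is very close to $h$. The exact trade-off in that range
remains open. So does the constant between $\gamma$ and $4$ in
Theorem~\ref{thm:main}(iii).

\paragraph{Are learned networks easier?}
Our lower bounds concern specially constructed parameters, and the constants in
Algorithm~\ref{alg:main} are large. However, the error of that algorithm and the
running time in Remark~\ref{rem:exact} depend on the number of open bundles,
which is cheap to compute. Measuring this number on trained networks would show
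whether they admit better guarantees than the worst case.

\appendix
\part*{Appendices}

Appendix~\ref{apx:planar} proves the planar partitioning lemma.
Appendix~\ref{apx:graphs} supplies the graphs and drawings used in the wire
construction.

\section{Proof of the planar partitioning lemma}
\label{apx:planar}

A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of
vertices, called \emph{bags}. Both ends of each edge must lie in some bag, and
the bags containing any given vertex must form a non-empty subtree.

\begin{fact}[{\citealp[Lemma~4 and its proof]{Eppstein99}}]\label{fact:paths}
Given a planar graph with a rooted spanning tree, one can compute in polynomial
time a tree decomposition in which each bag is the union of at most three tree
paths starting at the root.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:planar}]
(Step 1: A weighted planar graph.) Let $H$ have a vertex for each occupied cell
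and for each corner of an occupied cell. Join each cell to its four corners.
Drawing cells at their centres shows that $H$ is planar. The \emph{mass} $\mu$
of a cell is its number of items, and the mass of a corner is the total mass of
the adjacent cells. All masses are positive integers, and they sum to $5|V|$.

(Step 2: Delete few vertices.) Choose a root in each component of $H$. Let
$D(v)$ be the least total mass of a path from the root to $v$, counting both
ends, and fix a tree of such paths. Put
\[
I(v)=\{D(v)-\mu(v)+1,\ldots,D(v)\}.
\]
For $s\in\{0,\ldots,t-1\}$, let $X_s$ be the set of vertices $v$ for which
$I(v)$ contains an integer congruent to $s$ modulo $t$. A vertex $v$ belongs to
at most $\mu(v)$ of these sets. Choose $s$ so that $X=X_s$ has at most $5|V|/t$
vertices. We say that the other vertices \emph{survive}.

(Step 3: Decompose the survivors.) The interval of a surviving vertex lies in a
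\emph{window} $\{y+1,\ldots,y+t-1\}$ with $y\equiv s\pmod t$. For adjacent $u,v$
we have $D(v)\le D(u)+\mu(v)$, that is, $\min I(v)\le\max I(u)+1$. The same
holds with $u$ and $v$ exchanged. So adjacent survivors have the same window.

Fix a component of $H$ and a window, and let $W$ be the corresponding set of
survivors. Let $Z$ be the set of vertices in that component with
$\min I(v)\le y$. Then $Z$ is disjoint from $W$ and closed under taking parents.
The parent $u$ of a vertex $v\in W$ has $\max I(u)=\min I(v)-1$, so
$u\in W\cup Z$.

Take the subgraph induced by $W\cup Z$, and contract $Z$ to one vertex if it is
non-empty. The result is planar and inherits a rooted spanning tree. Along a
tree path from the root, the intervals of the vertices of $W$ are disjoint
subsets of the window, so their total mass is less than $t$. Apply
Fact~\ref{fact:paths} and remove the contracted vertex from the bags. Joining
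the decompositions for all components and windows gives a tree decomposition of
$H-X$ in which every bag has mass less than $3t$.

(Step 4: A labelling problem.) Call a cell \emph{optional} if it is within two
edges of $X$ in $H$. There are at most $9|X|\le45|V|/t$ optional cells,
including all deleted cells. A \emph{labelling} assigns to each item of a
surviving cell either a surviving corner of that cell or, if the cell is
optional, a blank. Its value is
\[
\sum_{\text{surviving corners }z}\opt(\{\text{items labelled }z\}).
\]

We claim that some labelling has value at most $\opt(V)$. Take an optimal
partition of $V$. Each part has diameter at most $1$, so we can choose a corner
adjacent to all of its cells. Discard a part if its corner or one of its cells
is in $X$. The items of discarded parts lie in optional cells. Label the items
of each other part with its corner, and leave the remaining items of surviving
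cells blank. This proves the claim.

(Step 5: Dynamic programming.) Fewer than $t$ items lie around a surviving
corner. Compute optimal partitions of all subsets $U$ of these items, using
$\opt(\emptyset)=0$ and
\[
\opt(U)=\min_{\emptyset\ne S\subseteq U}\bigl(\kappa(S)+\opt(U\setminus S)\bigr).
\]
This takes time $2^{O(t)}\poly(\ell)$.

In each bag of Step~3, replace each cell by its items, and each corner by the
items of its adjacent surviving cells. Every new bag has fewer than $3t$ items.
An item appears in exactly the bags that contained its cell or a surviving
corner of its cell. These vertices are connected in $H-X$, so these bags form a
subtree. Each term of the value depends only on labels within a single bag, and
we assign the term to one such bag.

Root the decomposition and process it from the leaves. For each bag and each of
its at most $5^{3t}$ labellings, store the least possible sum of the terms
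assigned to that bag and its descendants. This equals the sum of the bag's own
terms plus, for each child, the least stored value that agrees on the shared
items. We obtain an optimal labelling in time $2^{O(t)}\poly(\ell)$.

Finally, return an optimal partition of the items labelled by each corner. These
sets are disjoint, each has size less than $t$, and their total cost is at most
$\opt(V)$. They cover every item outside the optional cells.
\end{proof}

\section{Graphs and drawings for the wire construction}
\label{apx:graphs}

\paragraph{Gap instances of vertex cover.}
We recall the standard derivation of Fact~\ref{fact:vc}(ii). The quasi-linear
PCP theorem \citep{Dinur07} maps a formula of size $s$ to a 3-SAT formula of
size $s(\log s)^{O(1)}$. The new formula is satisfiable if the old one is, and
otherwise every assignment violates a constant fraction of its clauses. The
expander construction of \citet{PY91} preserves these properties, at a linear
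cost in size, while bounding the number of occurrences of each variable.

Create a vertex for each occurrence of a literal. Join two occurrences if they
share a clause or contradict each other. The resulting graph has bounded degree,
and its independence number is the largest number of simultaneously satisfiable
clauses. While some vertex has degree above three, replace it by a path on three
vertices, attaching two of its edges to one end and the others to the other end.
Each replacement increases the minimum vertex cover by exactly one, and there
are linearly many replacements. Finally, delete isolated vertices.

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
Call a layout a \emph{grid layout} if the vertices are distinct lattice points,
the curves use axis-parallel unit segments, and curves of different edges meet
only at the point of a common end. A grid layout has the separation property.
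Indeed, let a set of diameter at most $1/4$ contain points $x$ and $y$ on the
curves of different edges $e$ and $f$. Disjoint unit grid segments are at
distance at least $1$, so the segments containing $x$ and $y$ share an endpoint
$z$, and $\norm{x-z}\le\norm{x-y}\le1/4$. Thus $z$ is the lattice point nearest
to $x$, whichever $f$ was chosen, and it represents a common end of $e$ and $f$.

(i): Every planar graph of maximum degree three has a planar grid layout of
polynomial size, computable in polynomial time \citep{Valiant81,Liu98}.

(ii): This is a version of the cube wiring theorem of \citet{deBerg20}. We
include a direct proof, using intermediate destinations as in \citet{VB81}.

Let $q=3\ceil{m^{1/n}}$ and $Q=\{0,\ldots,q-1\}^n$. Give each vertex its own
triple of points of $Q$, consecutive along the first axis. Draw the vertex at
$(2x^0,0)$, where $x^0$ is the middle point of the triple. Give each half-edge
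at that vertex a different point of the triple, called its \emph{port}. Call the
last coordinate the \emph{height}. Divide the heights $1,\ldots,(2n+1)q(n+1)$
into $(2n+1)q$ \emph{storeys}, each consisting of consecutive \emph{floors}
$0,\ldots,n$.

Each edge will choose a storey and a meeting point $y\in Q$. A half-edge with
port $x$ is then routed as follows.
\begin{enumerate}
\item At height zero, move along the first axis to $(2x,0)$.
\item Climb to floor $0$ of the chosen storey. On that floor, move within
$2x+\{0,1\}^n$ to $2x+(1,\ldots,1)$ in $n$ steps.
\item For $j=1,\ldots,n$, climb to floor $j$, and move along axis $j$ until that
coordinate equals $2y_j+1$.
\end{enumerate}
The two halves of an edge finish at the same point and together form its curve.

The lattice points used in steps~1 and~2 by different half-edges coincide only
at a shared vertex. A lattice point reached in step~3 lies on a floor $j\ge1$.
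Since $n\ge2$, one of its first $n$ coordinates is odd, so it avoids the climbs
of step~2. Hence the only other possible meeting of two edges is between
half-edges using the same line on the same floor $j\ge1$ of the same storey. If
their ports are $x,x'$ and their meeting points are $y,y'$, this requires
\[
x_i=x'_i\quad\text{for all }i>j,
\qquad\text{and}\qquad
y_i=y'_i\quad\text{for all }i<j.
\]

Make the choices one edge at a time. Fix one of the two ports $x$ of the new
edge, and a floor $j$. At most $q^j$ earlier ports satisfy the first condition.
Each of them excludes at most $q^{n-j+1}$ pairs of a storey and a meeting point.
In total, at most $2nq^{n+1}$ of the $(2n+1)q^{n+1}$ pairs are excluded, so a
valid choice can be found by enumeration. For fixed $n$, all coordinates and all
curve lengths are $O(q)$. The size is therefore $O(mq)=O(m^{1+1/n})$.

(iii): Let $t=\ceil{\log(2m)}$. There are at most $3m/2$ edges, so we can give
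the vertices distinct names $\beta(v)\in\{0,1\}^t$ and the edges distinct names
$\beta(e)\in\{0,1\}^t$. In $\R^t\times\R^t\times\R$, draw $v$ at
$(\beta(v),0,0)$. Draw $e=uv$ through the successive points
\begin{gather*}
(\beta(u),0,0),\quad(\beta(u),\beta(e),1),\quad(\beta(u),\beta(e),2),\\
(\beta(v),\beta(e),2),\quad(\beta(v),\beta(e),1),\quad(\beta(v),0,0).
\end{gather*}
This uses at most $5\cdot3m/2\le8m$ segments. On a set of diameter at most
$1/4$, the last coordinate is either always greater than $1$ or always less
than $2$. In the first case, the middle block of a point on a curve names its
edge, so the set meets at most one curve. In the second case, the first block
names an end of the edge, and it is the same for all curves that meet the set.
This proves the separation property.
\end{proof}

\end{document}
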